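# Minimax Regret of Abruptly-Changing and Slowly-Varying Bandit Problems under Motion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-stationary bandit problems in which the arms are locations and a robot must drive to an arm to sample it. For any vehicle that can stop and satisfies two steering assumptions, any compact metric space of arms, and any noise level, we determine the minimax regret up to logarithmic factors in abruptly-changing and slowly-varying environments. Both answers are explicit functions of one deterministic routing quantity, the survey cost. For finitely many arms, this quantity is governed by the shortest travelling salesman tour. For Lipschitz reward fields and accurate sensors, four standard vehicles have four different regret exponents. The optimal rates are attained by the Multi-Resolution Survey (MRS) algorithm, which executes long open-loop trajectories and does not need to know the number of breakpoints. In contrast, we show that travel makes it impossible to adapt to an unknown drift rate without a polynomial loss.

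## I. Introduction

A robot that monitors a changing environment must keep returning to places that look unpromising, because they may have improved. How often it can afford to return depends on how it moves. The multiarmed bandit (MAB) problem captures the statistical side of this tradeoff, but it lets the decision-maker jump between arms for free.

When jumps are free, the non-stationary MAB problem is well understood. With $N$ arms, horizon $T$ and $\Upsilon$ breakpoints, the minimax regret is $\sqrt{N\Upsilon T}$ up to logarithms [2], [3]. If the means drift by at most $\epsilon$ per step, the regret per step scales as $\epsilon^{1/3}$ [4], [5]. Neither $\Upsilon$ nor $\epsilon$ needs to be known [6]–[8]. Lipschitz reward fields are treated in [9] and, with non-stationarity, in [10].

Travel has mostly been studied against a fixed benchmark. In [11], switching budgets are related to travelling salesman problems. Stationary bandits on graphs and with movement costs are studied in [12] and [13], and adversarial bandits with metric movement costs in [14]. In [15], block allocation limits travel in an abruptly-changing environment. The bounds in [8] for non-stationary Markov decision processes depend on the number of states and the diameter, and do not identify the regret of a given vehicle. Shortest tours for dynamically constrained vehicles are studied in [16], [17], without learning.

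Wei and Srivastava [1] pointed out that constraints such as non-holonomicity make reactive bandit policies expensive for a robot. They therefore extended deterministic sequencing of exploration and exploitation [18] to changing environments, so that trajectories can be planned ahead. Their regret bounds do not involve the vehicle. This leaves open what the motion constraints cost, and whether a policy that plans ahead can be optimal once they are accounted for.

We answer both questions. Our first contribution is a formula for the minimax regret in each environment, with matching upper and lower bounds for each individual vehicle (Theorems 1–3). Our second is to evaluate these formulas. For $N$ arms with noise level $\sigma$ and arbitrary, possibly asymmetric, travel times, the regret under abrupt changes is $\sqrt{(L+\sigma^2N)\Upsilon T}$, where $L$ is the length of the shortest tour (Theorem 4). For a Lipschitz field in two dimensions, a noiseless sensor, and drift $\epsilon=T^{-\kappa}$ with $0<\kappa\le 3/2$, Theorem 6 gives the following rates, up to logarithms.

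| Vehicle | Minimax regret |
|---|---|
| Omnidirectional | $T^{1-\kappa/2}$ |
| Unicycle | $T^{1-3\kappa/7}$ |
| Bounded acceleration | $T^{1-2\kappa/5}$ |
| Forward-only car | $T^{1-\kappa/3}$ |

Our third contribution separates the two environments. Not knowing $\Upsilon$ costs at most a logarithmic factor, whereas not knowing $\epsilon$ can cost a power of $T$ (Theorem 5).

Several of our tools are borrowed. Refining nets near the optimum comes from [9], random replays with restarts from [6], [7], and hiding a change in a rarely sampled window from [3]. To our knowledge, the survey cost, the characterization, and the vehicle exponents are new.

Section II states the problem and Section III presents the algorithm. Sections IV and V prove the upper and lower bounds. Section VI evaluates them for specific vehicles, and Section VII concludes.

## II. Background & Problem Description

In this section, we describe the vehicle and the two environments, and we define the survey cost.

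### A. Sites and vehicles

The arms, or *sites*, form a compact metric space $(\mathcal X,\rho)$ of diameter at most 1. The classical MAB problem has $\rho=1$ between distinct arms. An additional position $\dagger$, at distance 1 from every site, stands for being in transit between sites.

A *field* is a 1-Lipschitz function $f:\mathcal X\to[0,1]$, extended by $f(\dagger)=0$. Its *gap* is $\Delta_f=\max f-f$. We write $B(Z,r)$ for the closed $r$-neighborhood of a point or set $Z$. A set is *$r$-separated* if its pairwise distances exceed $r$, and $N(r)$ is the largest size of such a subset of $\mathcal X$.

A *vehicle* consists of a set of states, each with a position in $\mathcal X\cup\{\dagger\}$, and a family of admissible continuous-time trajectories with measurable positions. The family is closed under time shift, restriction and concatenation. We make three assumptions.

- **(A1)** Every site has a *rest state*, in which the vehicle can remain indefinitely.
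- **(A2)** Every state can be steered to every other state in time $D>0$.
- **(A3)** There are $\theta\in(0,1/4]$, a cover $\mathcal X=\mathcal X_1\cup\mathcal X_2$, and sites $o_1,o_2$ with $\rho(o_i,\mathcal X_i)>2\theta$, such that every trip from $B(o_i,\theta)$ to $B(\mathcal X_i,\theta)$ and back spends time at least $\theta D$ outside these two sets.

Assumption (A3) says that $D$ is comparable to the time of a round trip across the region. Apart from fixing the constant $\theta$, it is used only in the lower bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\theta$.

### B. The non-stationary problem

An environment is a family of fields $(\mu_t)_{t\in[0,T]}$ and an initial rest state, both fixed in advance. At position $x_t$, the robot observes
$$dY_t=\mu_t(x_t)\,dt+\sigma\,dW_t,$$
where $W$ is a Brownian motion and $\sigma\ge0$ is known. If $\sigma=0$, it sees $\mu_t(x_t)$ at all times. A policy chooses finitely many successive pieces of trajectory, each based on past observations and private randomness. With $\Delta_t=\Delta_{\mu_t}$, its regret is
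$$R(T)=\mathbb E\int_0^T\Delta_t(x_t)\,dt .$$

***Abruptly-changing environment:*** The map $t\mapsto\mu_t$ is right-continuous and piecewise constant, with at most $\Upsilon\ge1$ breakpoints.

***Slowly-varying environment:*** For all $s,t$, we have $\|\mu_t-\mu_s\|_\infty\le\epsilon|t-s|$, where $\epsilon\ge0$.

These are continuous-time versions of the environments in [1], with no minimum gap. We denote their minimax regrets by $R^*_{\rm ab}$ and $R^*_{\rm sl}$. Throughout, $T>D/\theta$.

### C. The survey cost

An *$r$-survey* of a finite nonempty set $Z\subseteq\mathcal X$ is an admissible trajectory that, for each $z\in Z$, visits $B(z,r)$ and spends total time at least $\sigma^2/r^2$ there. Its *cost* is
$$\int\big(r+\rho(x_t,Z)\big)\,dt .$$
The integrand bounds the gap at $x_t$ when every site of $Z$ has gap at most $r$. Let $c(Z,r)$ be the infimal cost. The *survey cost* of the vehicle is
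$$C(r)=D+\sup\{c(Z,r): Z\text{ is }r\text{-separated}\}.$$
It is finite by (A1) and (A2). For $r'<r$, an $r$-separated set is $r'$-separated and an $r'$-survey is an $r$-survey. Hence $C(r)/r$ is nonincreasing. Define
$$\Phi_{\rm ab}=\sup_{0<r\le\theta}\min\Big\{rT,\ \sqrt{\Upsilon T\,r\,C(r)}\Big\},\qquad 
\Phi_{\rm sl}=\sup_{0<r\le\theta}\min\Big\{rT,\ C(r)\Big(1+\frac{\epsilon T}{r}\Big)\Big\}. \tag{1}$$
At $r=\theta$, both minima are at least $D$. Both suprema may therefore be restricted to $r\ge D/T$. Let
$$\Lambda=\ln\Big(\frac{4T}{D}\,N\Big(\frac{D}{4T}\Big)\Big).$$
We will show that $R^*_{\rm ab}=\tilde\Theta(\Phi_{\rm ab})$ and $R^*_{\rm sl}=\tilde\Theta(\Phi_{\rm sl})$, where the tilde hides powers of $\Lambda$.

## III. An Algorithm for the Motion-Constrained Problem

In this section, we present the MRS algorithm. It is built from laps and a rule for scheduling them. Only the release and use of laps depend on the environment.

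### A. Laps

Let $r_j=\theta4^{-j}$, and let $J$ be the first index with $r_J\le D/T$. Then $1\le J\le\Lambda$. For *levels* $j\in\{1,\dots,J\}$, set
$$m=\lceil6\Lambda\rceil,\qquad \tau_j=\frac{3mC(r_j)}{r_j},\qquad b_j=4J\tau_j .$$
Both $\tau_j$ and $b_j$ are nondecreasing in $j$. The algorithm maintains candidate sets $E_0=\mathcal X,E_1,\dots,E_J$, of which only $E_0$ is defined initially.

A *lap* of level $j$ with input $E\subseteq\mathcal X$ consists of the following steps.

1. Choose a maximal $r_j$-separated set $Z\subseteq E$ and an $r_j$-survey of $Z$ with cost at most $C(r_j)$.
2. Steer to the start of the survey and execute it. Do this $m$ times.
3. For $z\in Z$, let $\hat\mu(z)$ be the time average of the observations made in $B(z,r_j)$ during these surveys. If $\sigma=0$, use the value seen at one visit.
4. Output the set of $x\in E$ that lie within $r_j$ of some $z\in Z$ with $\hat\mu(z)\ge\max_Z\hat\mu-14r_j$.
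5. If this lap interrupted another lap, steer back to the state at the interruption. Otherwise, steer to a rest state at a site of the defined set $E_k$ with the largest index.

A lap takes at most $\tau_j$ units of working time. Its survey costs and steering times add up to at most $3mC(r_j)=r_j\tau_j$.

### B. The MRS algorithm

The robot always works on the released, unfinished lap of lowest level. It rests if there is none.

> **Algorithm 1: The MRS algorithm**
>
> *For the abruptly-changing environment ($\Upsilon$ is not an input).* Run epochs $n=1,2,\dots$. At the start of epoch $n$, erase $E_1,\dots,E_J$. For each level with $nb_j\le T$, divide the subsequent time into periods of length
> $$h_{j,n}=b_j\big\lceil\sqrt{T/(nb_j)}\,\big\rceil,$$
> and divide each period into blocks of length $b_j$. Mark one block per period, uniformly and independently. At the start of a marked block of level $j$:
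> - If $E_{j-1}$ is undefined, do nothing.
> - If $E_{j-1}$ is defined and $E_j$ is not, release a *reference lap* with input $E_{j-1}$. Store its net as $Z_j$, its estimates as $\hat\mu_j$, and its output as $E_j$.
> - If $E_j$ is defined, release a *replay* of the reference lap. If a new estimate differs from the stored one by more than $4r_j$, cancel all laps, steer to a rest state, and start the next epoch.
>
> *For the slowly-varying environment ($\epsilon$ is an input).* Let $h_j=r_j/(2\epsilon)\in(0,\infty]$, and use the levels with $b_j\le\min\{h_j,T\}$. Release a lap of level $j$ at time $b_1+\dots+b_{j-1}$, and every $h_j$ time units afterwards. Its input is the set $E_{j-1}$ at the release time, and its output replaces $E_j$.

## IV. Analysis of the MRS Algorithm

In this section, we bound the regret of Algorithm 1. We begin with facts common to both environments.

**Lemma 1 (*Laps finish on time*).** A lap of level $j$ that is not cancelled finishes within time $b_j$ of its release.

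*Proof.* We use induction on $j$. For $i<j$, each level-$i$ lap is executed inside its own period, whose length is at least $b_i$. At most $2+b_j/b_i$ such periods meet an interval of length $b_j$. In the interval following its release, the lap and all laps of lower level therefore need working time at most
$$\tau_j+\sum_{i<j}\tau_i(2+b_j/b_i)\le 2J\tau_j+b_j/4<b_j. \qquad\blacksquare$$

**Lemma 2 (*Elimination*).** Consider a lap at resolution $r=r_j$ with input $E$, net $Z$ and output $E'$. Let $f$ be a field with $|f-\hat\mu|\le6r$ on $Z$ and $\{\Delta_f\le r\}\subseteq E$, where sublevel sets are taken in $\mathcal X$. Then
$$\{\Delta_f\le r\}\subseteq E'\subseteq\{\Delta_f\le28r\}.$$

*Proof.* Every point of $E$, including a maximizer of $f$, is within $r$ of $Z$. Thus $\max f-7r\le\max\hat\mu\le\max f+6r$. If $\Delta_f(x)\le r$, then a net point $z$ within $r$ of $x$ has $\hat\mu(z)\ge\max f-8r$, so $x\in E'$. Conversely, every point of $E'$ has gap at most $7r+14r+6r+r$. ∎

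Let $\mathcal G$ be the event that the noise term in every estimate is at most the resolution $r_j$ of its lap in absolute value. Given the past at the start of the lap, this term is the final value of a continuous martingale with quadratic variation at most $r_j^2/m$. It exceeds $r_j$ in absolute value with probability at most $2e^{-m/2}$.

Laps of the same level begin at least $D$ apart. Hence there are at most $2JT/D$ laps, each with at most $N(r_J)$ estimates, and
$$\mathbb P(\mathcal G^c)\le e^{2\Lambda-m/2}\le D/T.$$
The event $\mathcal G^c$ thus contributes at most $D\le\min\{\Phi_{\rm ab},\Phi_{\rm sl}\}$ to the regret.

### A. MRS in the abruptly-changing environment

**Theorem 1 (*MRS in the abruptly-changing environment*).** For every $\Upsilon\ge1$, and without knowledge of $\Upsilon$, the MRS algorithm satisfies $R(T)\lesssim\Lambda^2\,\Phi_{\rm ab}$.

*Proof.* On $\mathcal G$, a lap during which the field is constant has estimates within $2r_j$ of the field. Every epoch that ends therefore contains a breakpoint, and there are at most $\Upsilon'=\Upsilon+1$ epochs.

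Call level $j$ *valid* at time $t$ if $E_j$ is defined and $|\mu_t-\hat\mu_j|\le6r_j$ on $Z_j$. Let $k(t)\ge0$ be the largest $k$ such that levels $1,\dots,k$ are valid. Applying Lemma 2 successively gives $\Delta_t\lesssim r_k$ on $E_k$ for every $k\le k(t)$. For $k=0$ this holds because $r_0=\theta$.

The sets $E_k$ are nested. Hence the gap is $\lesssim r_{k(t)}$ while the robot rests. Since $Z_j\subseteq E_{j-1}$, the gap during a level-$j$ survey is $\lesssim\rho(x_t,Z_j)+r_j+r_{k(t)}$. While the robot steers, the gap is at most 1.

Let $M_j$ be the number of level-$j$ laps, and let $U_j$ be the total time for which $k(t)=j-1$. On $\mathcal G$,
$$\int_0^T\Delta_t(x_t)\,dt\lesssim r_JT+\sum_{j=1}^J r_j\,(b_jM_j+U_j). \tag{2}$$
We claim that
$$\mathbb E\big[(b_jM_j+U_j)\mathbf 1_{\mathcal G}\big]\lesssim\min\big\{T,\sqrt{\Upsilon' Tb_j}\big\}. \tag{3}$$

Suppose first that $\Upsilon'b_j>T$. Level $j$ is used in at most $T/b_j$ epochs, and its periods have length at least $b_j$. Thus $M_j\le2T/b_j$. Since $U_j\le T$, the claim holds.

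Now suppose that $\Upsilon'b_j\le T$. Level $j$ is then used in each epoch $n\le\Upsilon'$, and
$$\sqrt{Tb_j/n}\le h_{j,n}\le2\sqrt{Tb_j/n}.$$
On $\mathcal G$, this gives $M_j\le\Upsilon'+\sqrt{\Upsilon'T/b_j}$, so $b_jM_j\le2\sqrt{\Upsilon'Tb_j}$. We split the times of epoch $n$ counted by $U_j$ into three groups.

(i) *Times up to the end of the period containing the reference lap of level $j$.* The set $E_{j-1}$ is defined at these times, so their total length is at most $2h_{j,n}$.

(ii) *Later times in blocks on which the field is not constant.* The number of such blocks is at most one more than the number of breakpoints in the epoch. Over all epochs, their length is at most $2\Upsilon'b_j$.

(iii) *Later times in revealing blocks.* A block is *revealing* if the field is constant on it and differs from $\hat\mu_j$ by more than $6r_j$ somewhere on $Z_j$. For this definition, extend the field constantly beyond $T$.

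Condition on the history up to the end of the reference lap. The revealing blocks are then fixed, while the marks in later periods remain independent and uniform. On $\mathcal G$, Lemma 1 shows that the epoch ends no later than the end of the first marked revealing block. Let $q_k$ be the fraction of revealing blocks in the $k$-th later period. The expected length of the revealing blocks, up to and including the first period in which one is marked, is
$$h_{j,n}\sum_kq_k\prod_{l<k}(1-q_l)\le h_{j,n}.$$

Combining the groups,
$$\mathbb E[U_j\mathbf 1_{\mathcal G}]\le 2\Upsilon'b_j+3\sum_{n\le\Upsilon'}h_{j,n}\lesssim\sqrt{\Upsilon'Tb_j},$$
which proves (3). Finally, $b_j\lesssim\Lambda^2C(r_j)/r_j$, so each summand in (2) contributes $\lesssim\Lambda\Phi_{\rm ab}$ in expectation. Since $J\le\Lambda$ and $r_JT\le D$, the theorem follows. ∎

**Remark 1 (*Predictability*).** The marks can be drawn in advance. On $\mathcal G$, observations then alter the robot's plan at no more than $(J+1)(\Upsilon+1)$ instants: once per reference lap and once per restart.

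If $\Upsilon$ is known, as in [1], no randomness is needed. Use the parameters of epoch $n=\Upsilon'$ in every epoch, and always mark the first block. Each stationary stretch within an epoch then contributes at most $2h_{j,\Upsilon'}$ to group (iii). There are at most $2\Upsilon'$ such stretches, so (3) and Theorem 1 continue to hold. □

### B. MRS in the slowly-varying environment

**Theorem 2 (*MRS in the slowly-varying environment*).** The MRS algorithm with input $\epsilon$ is deterministic and satisfies $R(T)\lesssim\Lambda^3\,\Phi_{\rm sl}$.

*Proof.* The levels in use are $1,\dots,J'$ for some $J'\ge0$. By Lemma 1, the input of each lap is defined when the lap is released. We show by induction on $j$ that, on $\mathcal G$ and whenever $E_j$ is defined,
$$\{\Delta_t\le r_j\}\subseteq E_j\subseteq\{\Delta_t\le28r_j\}. \tag{4}$$

The current $E_j$ comes from a lap released at some time $s\ge t-2h_j$. The field moves by at most $r_j$ during $[s,t]$, so the estimates of that lap are within $3r_j$ of $\mu_t$. Its input contained $\{\Delta_s\le4r_j\}$, by induction or because $E_0=\mathcal X$. This set contains $\{\Delta_t\le r_j\}$. Lemma 2 now gives (4).

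Set
$$\Psi_j=C(r_j)\Big(1+\frac{\epsilon T}{r_j}\Big)=\frac{r_jT}{12Jm}\Big(\frac{b_j}{T}+\frac{b_j}{2h_j}\Big). \tag{5}$$
For $j\le J'$ we have $\Psi_j\le r_jT$, and hence $\Psi_j\le\Phi_{\rm sl}$.

By (4) at the release time, the net of a level-$j$ lap has gaps $\lesssim r_j$ throughout the lap. Each such lap therefore incurs regret $\lesssim mC(r_j)$. There are at most $1+T/h_j$ of them, so they contribute $\lesssim m\Psi_j\lesssim\Lambda\Phi_{\rm sl}$.

At most $2b_j$ time passes between the first definitions of $E_{j-1}$ and $E_j$. Resting during this time contributes $\lesssim r_jb_j\lesssim\Lambda^2\Phi_{\rm sl}$.

The remaining rest contributes $\lesssim r_{J'}T$. If $J'=J$, this quantity is at most $D$. Otherwise, (5) with $j=J'+1$ gives $\Psi_j\ge r_jT/(24Jm)$, so $r_{J'}T\lesssim\Lambda^2\Phi_{\rm sl}$. Summing over the levels completes the proof. ∎

## V. Analysis of Arbitrary Policies

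In this section, we show that no policy improves on (1) by more than a logarithmic factor. The proof builds a cheap survey out of the trajectories of any policy with small regret.

Fix $r\in[D/T,\theta]$. Split a nearly worst $r$-separated set along the cover in (A3). Surveys of the two parts can be joined at an extra cost of at most $2D$. Hence, for some $i$, there is a nonempty $r$-separated $Z\subseteq\mathcal X_i$ with
$$c(Z,r)+D\gtrsim C(r). \tag{6}$$
Write $o=o_i$. For $z\in Z$, define the fields
$$f=\tfrac12+\max\big\{\tfrac r8-\tfrac12\rho(\cdot,o),\ -\tfrac12\rho(\cdot,Z)\big\},\qquad f^z=\max\big\{f,\ \tfrac12+\tfrac r2-\rho(\cdot,z)\big\}.$$
Then $0\le f^z-f\le r/2$. Outside $B(z,r)$, we have $f^z=f$ and $\Delta_{f^z}\ge3r/8$. Moreover,
$$\Delta_f\ge\tfrac\theta4\big(r+\rho(\cdot,Z)\big)\quad\text{outside }B(o,\theta). \tag{7}$$

**Lemma 3 (*Small regret yields a survey*).** Let $I_1,\dots,I_4$ be consecutive intervals of length $h$, together called a *window*. Let $\mu^0$ be an environment equal to $f$ on the window. For each $z\in Z$, let $\mu^z$ agree with $\mu^0$ before $I_2$, lie between $f$ and $f^z$ on $I_2$, and equal $f^z$ on $I_3$. Let $\ell_0$ and $\ell_z$ be the expected regrets of a policy during the window under these environments. Then at least one of the following holds:
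$$\text{(a)}\ \ \max\{\ell_0,\max_z\ell_z\}\gtrsim rh,\qquad\qquad\text{(b)}\ \ \ell_0\gtrsim \frac{C(r)}{\ln(2N(r))}.$$

*Proof.* Suppose that all these regrets are below a sufficiently small multiple of $rh$. Consider the following events.

- $H$: the robot spends less than $h/2$ of the window outside $B(o,\theta)$.
- $A_z$: it spends at least $h/2$ of $I_3$ in $B(z,r)$.
- $S_z$: during $I_2\cup I_3$, it visits $B(z,r)$ and spends at least $\sigma^2/r^2$ there.

Markov's inequality gives $\mathbb P_0(H)\ge15/16$ and $\mathbb P_z(A_z)\ge15/16$. We claim that
$$\mathbb P_0(A_z\cup S_z)\ge\mathbb P_z(A_z)-\tfrac14. \tag{8}$$

If $\sigma=0$, run the policy in both environments with the same private randomness. Unless $S_z$ occurs under $\mu^0$, the runs coincide until the end of $I_3$. This gives (8).

If $\sigma>0$, stop when $S_z$ occurs or $I_3$ ends. The event $A_z\cup S_z$ is determined by that time. By Girsanov's theorem, the Kullback–Leibler divergence between the stopped laws is at most
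$$\frac{(r/2)^2}{2\sigma^2}\cdot\frac{\sigma^2}{r^2}=\frac18,$$
and Pinsker's inequality gives (8).

The events $H$ and $A_z$ are disjoint, so $\mathbb P_0(S_z\cap H)\ge1/2$. On $S_z\cap H$, the robot travels from $B(o,\theta)$ to $B(\mathcal X_i,\theta)$ and back. By (A3) and (7), each such round trip incurs regret at least $\theta^3D/4$. Thus $\ell_0\gtrsim D$.

Draw $q=\lceil\log_2(4N(r))\rceil$ independent copies of the trajectory in the window under $\mu^0$. With probability at least $3/4$, every $S_z$ occurs in some copy. With probability at least $1/2$, the total regret of the copies is at most $2q\ell_0$. Fix copies with both properties.

A copy with regret $\ell$ makes $O(\ell/D)$ round trips. Its time axis therefore splits into $O(1+\ell/D)$ intervals, each of which avoids $B(o,\theta)$ or avoids $B(\mathcal X_i,\theta)$. The pieces that avoid $B(o,\theta)$ contain all visits to $B(Z,r)$. Keep these pieces from all copies, and join them by steering moves, each of cost at most $2D$.

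The result is an $r$-survey of $Z$. By (7), its cost is $\lesssim q(\ell_0+D)\lesssim q\ell_0$. Together with (6), this proves (b). ∎

**Theorem 3 (*Minimax regret*).** For every vehicle satisfying (A1)–(A3),
$$\Lambda^{-1}\Phi_{\rm ab}\lesssim R^*_{\rm ab}\lesssim\Lambda^2\Phi_{\rm ab},\qquad \Lambda^{-1}\Phi_{\rm sl}\lesssim R^*_{\rm sl}\lesssim\Lambda^3\Phi_{\rm sl}.$$

*Proof.* The upper bounds are Theorems 1 and 2. For the lower bounds, fix a policy and $r\in[D/T,\theta]$, and start the robot at $o$. We build the environment in stages. Choices in later stages do not affect the expected regret in earlier ones.

*Abruptly-changing environment.* Use $\lceil\Upsilon/2\rceil$ stages of equal length $V$. Divide a stage into $n=\lceil\sqrt{rV/C(r)}\,\rceil$ windows, so that $h=V/(4n)$. During the stage, either keep the field at $f$, or switch from $f$ to some $f^z$ at the start of $I_3$ in one window. Returning to $f$ between stages, we use at most $\Upsilon$ breakpoints in total.

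Apply Lemma 3 to each window of the stage. Either (a) holds in some window, or (b) holds in all of them. Hence some choice gives the stage a regret of
$$\gtrsim\min\{rh,\ nC(r)/\Lambda\}\gtrsim\Lambda^{-1}\min\big\{rV,\sqrt{rVC(r)}\big\}.$$
Summing over the stages and taking the supremum over $r$ gives the bound.

*Slowly-varying environment.* Let $n=\lfloor\epsilon T/(2r)\rfloor$. If $n\ge1$, use $n$ stages, each a single window with $h=T/(4n)$. In a stage, either keep $f$, or move linearly to some $f^z$ during $I_2$ and back during $I_4$. The drift is at most $r/(2h)\le\epsilon$. By Lemma 3, the total regret can be made $\gtrsim\Lambda^{-1}\min\{rT,nC(r)\}$, and $n\gtrsim1+\epsilon T/r$.

If $n=0$, use the stationary environments $f$ and $f^z$. Apply Lemma 3 with $h=T/3$ and a fictitious interval $I_1=[-h,0)$, during which the field is $f$ and the robot waits at $o$. The regret is $\gtrsim\Lambda^{-1}\min\{rT,C(r)\}$. This suffices because $\epsilon T/r<2$. ∎

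## VI. Illustration for Specific Vehicles

In this section, we evaluate the survey cost. In each case it is comparable to a sum of two terms of the form $Ar^{-a}$ with $a\ge0$, up to logarithms. The suprema in (1) can be computed term by term. Such a term contributes, up to constants,
$$T\min\Big\{1,\Big(\frac{A\Upsilon}{T}\Big)^{\frac1{\max\{2,a+1\}}}\Big\}\ \text{ to }\Phi_{\rm ab},\qquad 
T\min\Big\{1,\Big(\frac AT\Big)^{\frac1{a+1}}+(A\epsilon)^{\frac1{a+2}}\Big\}\ \text{ to }\Phi_{\rm sl}. \tag{9}$$

### A. Finitely many arms

Consider $N\ge2$ arms with $\rho=1$ between distinct arms. Moving from $x$ to $y$ takes time $w(x,y)>0$, which is spent at $\dagger$. The travel times obey the triangle inequality but need not be symmetric. Let $L$ be the length of the shortest closed tour through all arms.

**Theorem 4 (*Travelling salesman law*).** Uniformly over all travel times,
$$R^*_{\rm ab}=\tilde\Theta\Big(\min\big\{T,\sqrt{(L+\sigma^2N)\Upsilon T}\big\}\Big),$$
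$$R^*_{\rm sl}=\tilde\Theta\Big(\min\big\{T,\ L+\sigma\sqrt{NT}+T\sqrt{L\epsilon}+T(\sigma^2N\epsilon)^{1/3}\big\}\Big).$$

*Proof.* Let $o_1,o_2$ be the pair of arms with the longest round trip, and let $w^*\le L$ be its length. Let $\mathcal X_i$ consist of the arms whose round trip from $o_i$ takes at least $w^*/2$. These sets cover $\mathcal X$ by the triangle inequality. Assumptions (A1)–(A3) hold with $D=3w^*$ and $\theta=1/6$.

Following the shortest tour and waiting $\sigma^2/r^2$ at each arm of $Z$ shows that $c(Z,r)\le2L+\sigma^2N/r$. Conversely, a survey of all arms spends at least $L-w^*$ in transit and at least $N\sigma^2/r^2$ at the arms. Hence $C(r)\asymp L+\sigma^2N/r$. The result follows from Theorem 3 and (9). ∎

For unit travel times and fixed $N$ and $\sigma>0$, Theorem 4 and Remark 1 give deterministic policies with regrets $\tilde O(T^{(1+\nu)/2})$ for $\Upsilon=T^\nu$ and $\tilde O(\sqrt T+T^{1-\kappa/3})$ for $\epsilon=T^{-\kappa}$. In [1], the first bound requires a minimum gap, and the second is at best $\tilde O(T^{1-\kappa/4})$.

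**Theorem 5 (*The drift rate cannot be learned for free*).** Take two arms with travel time $\sqrt T$ in each direction, and let $\sigma=1$. For every policy, there is $\epsilon\in\{0,T^{-9/10}\}$ for which its worst-case regret is $\tilde\Omega(T^{1/10})\,R^*_{\rm sl}$.

*Proof.* By Theorem 4, the two minimax regrets are $\tilde\Theta(T^{1/2})$ and $\tilde\Theta(T^{4/5})$. Take $r=1/6$ and $\mu^0\equiv f$. Divide $[0,T]$ into $n=\lceil T^{1/10}\rceil$ windows. For each window, use the alternatives that move linearly to $f^z$ during $I_2$ and back during $I_4$. Their drift is at most $n/(3T)\le T^{-9/10}$.

If case (a) of Lemma 3 holds in some window, the regret is $\gtrsim T^{9/10}$ in an environment with at most this drift. Otherwise, (b) holds in every window, and the regret under the stationary environment $\mu^0$ is $\gtrsim n\sqrt T\ge T^{3/5}$. ∎

### B. Lipschitz fields

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $\rho$ be the Euclidean distance truncated at 1. Constants may now depend on $d$. In the following vehicles, $e$ is a unit heading vector and $u$ is a scalar speed.

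| Vehicle | Dynamics | Exponent $a$ |
|---|---|---|
| Omnidirectional | $\lVert\dot x\rVert\le1$ | $d-2$ |
| Unicycle | $\dot x=ue,\ \ u\in[-1,1],\ \ \lVert\dot e\rVert\le1$ | $d-5/3$ |
| Bounded acceleration | $\lVert\dot x\rVert\le1,\ \ \lVert\ddot x\rVert\le1$ | $d-3/2$ |
| Forward-only car | $\dot x=ue,\ \ u\in[0,1],\ \ \lVert\dot e\rVert\le u$ | $d-1$ |

Each vehicle can stop, and each can be steered between any two states in a time $D$ depending only on $d$. For (A3), split the torus into two equal slabs and place $o_i$ in the middle of the slab opposite to $\mathcal X_i$. The speed limit then gives (A3) with $\theta=\min\{1/16,1/(4D)\}$.

**Theorem 6 (*Vehicle exponents*).** For these vehicles, $C(r)$ equals $r^{-a}+\sigma^2r^{-d-1}$ up to constants and powers of $\ln(1/r)$. Consequently,
$$R^*_{\rm ab}=\tilde\Theta\Big(T\min\Big\{1,\ \big(\tfrac\Upsilon T\big)^{\frac1{\max\{2,a+1\}}}+\big(\tfrac{\sigma^2\Upsilon}T\big)^{\frac1{d+2}}\Big\}\Big),$$
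$$R^*_{\rm sl}=\tilde\Theta\Big(T\min\Big\{1,\ T^{-\frac1{a+1}}+\epsilon^{\frac1{a+2}}+\big(\tfrac{\sigma^2}T\big)^{\frac1{d+2}}+(\sigma^2\epsilon)^{\frac1{d+3}}\Big\}\Big).$$

*Proof.* The regret formulas follow from the claim about $C(r)$, Theorem 3 and (9).

*Step 1: Upper bounds.* Fix an $r$-separated set $Z$. It suffices to find a trajectory of cost $\tilde O(r^{-a})$ that stops within $r$ of every $z\in Z$. Waiting $\sigma^2/r^2$ at one such stop for each $z$ adds $O(\sigma^2r^{-d-1})$.

Let $Z^0=Z$, and let $Z^k$ be a maximal $2^kr$-separated subset of $Z^{k-1}$. Join each point of $Z^{k-1}\setminus Z^k$ to a nearest point of $Z^k$. This gives a tree with $O(s^{-d})$ edges, each of length $O(s)$, at each scale $s=2^kr\lesssim1$. Along an edge of scale $s$, the cost per unit time is $O(s)$.

The omnidirectional vehicle traverses this tree at cost $\lesssim\sum_ss^{2-d}=\tilde O(r^{2-d})$. With bounded acceleration, an edge takes time $O(\sqrt s)$ from rest to rest, so the cost is $\lesssim\sum_ss^{3/2-d}\lesssim r^{3/2-d}$. The forward-only car sweeps $O(r^{1-d})$ parallel lines, each at cost $O(1)$ including steering.

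For the unicycle, choose the scale $s=2^kr\in[r^{2/3},2r^{2/3})$. Traverse only the subtree on $Z^k$, turning on the spot at its vertices. This costs $\tilde O(s^{2-d})+O(rs^{-d})=\tilde O(r^{5/3-d})$.

Every point of $Z$ is within $2s$ of $Z^k$. At each point of $Z^k$, turn through an $(r/2s)$-net of directions, and in each direction drive out a distance $2s$ and reverse. There are $O((s/r)^{d-1})$ directions, and they can be ordered so that the average turn is $O(r/s)$. Turning takes place on $Z$, at cost $r$ per unit time. Each direction thus costs $O(s^2+r^2/s)=O(s^2)$ on average. The total is
$$\lesssim s^{-d}(s/r)^{d-1}s^2\asymp r^{5/3-d}.$$

*Step 2: Common lower bounds.* For a set $G$ of volume $\gtrsim1$, let $Z$ be a maximal $r$-separated subset of $G$. The $\gtrsim r^{-d}$ balls $B(z,r)$ have bounded overlap. An $r$-survey of $Z$ therefore lasts $\gtrsim\sigma^2r^{-d-2}$ and costs $\gtrsim\sigma^2r^{-d-1}$.

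For the term $r^{-a}$ we may assume that $r$ is small, since $C(r)\ge D$. The $2r$-neighborhood of a survey covers $G$, so its path has length $\ell\gtrsim r^{1-d}$. Its cost is at least $r\ell$, which settles the omnidirectional case. For the other vehicles, we choose $G$ and use $\rho(\cdot,Z)\ge\rho(\cdot,G)$.

*Step 3: Forward-only car.* Let $G$ be a ball of radius $1/100$. On an arc of length $1/4$, the coordinate along the initial heading increases at rate at least $\cos(1/4)$ per unit length. At most $1/20$ of length on such an arc lies within $1/100$ of $G$. Each such arc therefore costs $\gtrsim1$, and the survey costs $\gtrsim r^{1-d}$.

*Step 4: Unicycle.* Let $s=1/\lceil r^{-2/3}\rceil$. Let $G$ be the union of the cubes of side $s/4$ centered on $s\mathbb Z^d$, so that $G$ has volume $4^{-d}$. Cut the survey into consecutive pieces of cost $s^2/100$, the last possibly cheaper. Each piece lasts at most $s^2/r$.

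Consider a piece that comes within $2r$ of a cube. It stays within $s/4$ of that cube, since crossing between distances $s/8$ and $s/4$ costs at least $s^2/64$. Lift the piece to $\mathbb R^d$, start it at time 0, and let $P_t=I-e_te_t^{\top}$. The non-holonomic constraint gives $P_t\dot x_t=0$, so
$$\frac{d}{dt}\big[P_t(x_t-x_0)\big]=\dot P_t(x_t-x_0),\qquad\|\dot P_t\|\le2 .$$
Since also $\|P_t-P_0\|\le2t$, we obtain
$$\|P_0(x_t-x_0)\|\le4t\sup_{t'}\|x_{t'}-x_0\|\lesssim s^3/r\le r .$$
However often it reverses, the piece thus lies in a tube of length $O(s)$ and radius $O(r)$. Covering $G$ requires $\gtrsim1/(sr^{d-1})$ pieces, whose total cost is $\gtrsim sr^{1-d}\asymp r^{5/3-d}$.

*Step 5: Bounded acceleration.* Here $G$ has holes at every scale. Let $n=\lceil\log_2(1/r)\rceil$ and $\eta=1/(4n+4)$. Define
$$K=\big\{y\in\mathbb R/\mathbb Z:\ \operatorname{dist}(y,2^{-k}\mathbb Z)\ge\eta2^{-k}\text{ for }0\le k\le n\big\},\qquad G=K^d.$$
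The set $K$ has measure at least $1/2$. An interval $I$ of length $\beta\in[4r,1]$ contains a removed interval of half-width at least $\eta\beta/4$. Therefore
$$\int_I\operatorname{dist}(y,K)\,dy\ge(\eta\beta/4)^2. \tag{10}$$

Cut the survey into pieces of duration $\sqrt r$, and discard a final incomplete piece. The velocity changes by at most $\sqrt r$ on each piece. Let $v$ be the initial speed of a piece.

If $v\le16\sqrt{dr}$, the piece has length $O(r)$ and cost at least $r^{3/2}$. Otherwise, its length is at most $2v\sqrt r$, and some coordinate moves monotonically at a speed between $v/(2\sqrt d)$ and $2v$. That coordinate crosses an interval of length $\beta\asymp v\sqrt r$, with $4r\le\beta\le1$. By (10), the piece costs $\gtrsim\eta^2\beta^2/v\asymp\eta^2vr$.

In both cases, the cost of the piece is $\gtrsim\eta^2\sqrt r$ times its length. The survey thus costs $\gtrsim\eta^2\sqrt r\,\ell\gtrsim r^{3/2-d}/\ln^2(1/r)$. ∎

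**Remark 2 (*When the vehicle matters*).** All four vehicles can pass within $r$ of every site in time $\Theta(r^{1-d})$, so coverage time does not distinguish them. They differ in how closely they can follow a fragmented set of promising sites.

Theorem 6 also shows when this affects the regret. Under drift and over long horizons, the vehicle term dominates when $\sigma^2\lesssim\epsilon^{(d+1-a)/(a+2)}$. With noisier sensors, and in particular for fixed $\sigma>0$ as $\epsilon\to0$, all four vehicles have the same rate. □

## VII. Conclusions and Future Directions

We determined, up to logarithmic factors, the minimax regret of a motion-constrained robot in abruptly-changing and slowly-varying environments. In both, the learning problem reduces to the survey cost, and policies made of open-loop laps are optimal. The reduction gives a travelling salesman law for finitely many arms and vehicle-dependent exponents for Lipschitz fields.

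Three questions remain. The logarithmic factors are not sharp. Theorem 5 shows that an unknown drift rate has a price, but does not give the full tradeoff. Finally, (A1) excludes fixed-wing aircraft, which cannot stop. Their natural benchmark is the best feasible trajectory rather than the best site, and our results do not cover that problem.

## References

[1] L. Wei and V. Srivastava, "On abruptly-changing and slowly-varying multiarmed bandit problems," *American Control Conference*, 2018. arXiv:1802.08380.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, 2002.

[3] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011.

[4] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

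[5] R. Krishnamurthy and A. Gopalan, "On slowly-varying non-stationary bandits," arXiv:2110.12916.

[6] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[7] Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei, "A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free," *COLT*, 2019.

[8] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[9] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

[10] N. Nguyen, S. Gaucher, and C. Vernade, "Non-stationary Lipschitz bandits," arXiv:2505.18871.

[11] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825.

[12] T. Zhang, K. Johansson, and N. Li, "Multi-armed bandit learning on a graph," arXiv:2209.09419.

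[13] Q. Chen and R. Al Kontar, "The traveling bandit: A framework for Bayesian optimization with movement costs," arXiv:2410.14533.

[14] T. Koren, R. Livni, and Y. Mansour, "Multi-armed bandits with metric movement costs," *NeurIPS*, 2017.

[15] V. Srivastava, P. Reverdy, and N. E. Leonard, "Surveillance in an abruptly changing world via multiarmed bandits," *IEEE Conference on Decision and Control*, 2014.

[16] K. Savla, E. Frazzoli, and F. Bullo, "Traveling salesperson problems for the Dubins vehicle," *IEEE Transactions on Automatic Control*, 2008.

[17] A. Adler and S. Karaman, "The stochastic traveling salesman problem and orienteering for kinodynamic vehicles," *ICRA*, 2016.

[18] S. Vakili, K. Liu, and Q. Zhao, "Deterministic sequencing of exploration and exploitation for multi-armed bandit problems," *IEEE Journal of Selected Topics in Signal Processing*, 2013.
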